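# The Exact Scope and Sample Cost of Canonical Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The canonical learner of Buescher and Kumar covers a hypothesis class on part of an i.i.d. sample and tests the cover on the rest. For a bounded Lipschitz loss and a totally bounded set of predictions, they proved that every choice of this learner succeeds if every choice of empirical error minimizer does. We replace this sufficient condition by a necessary and sufficient one. For each accuracy, at some sample size and with probability bounded away from zero, some empirical neighborhood must contain only nearly optimal hypotheses. Continuity of the loss is not needed. If losses are covered in place of predictions, total boundedness is not needed either.

We also determine what this generality costs. Suppose that predictions take $K$ values and that $n$ points reveal such a neighborhood. For large $n$ and small $\epsilon$, about $n\ln K/(2\epsilon^2)$ points suffice to come within $\epsilon$ of its error. For even $K$, no procedure improves this constant. For 0/1-valued hypotheses, competing with arbitrary combinations of cover elements takes $2^{2^{n+O(1)}}$ points in the worst case, at fixed small accuracy and failure probability.

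Finally, Buescher and Kumar asked whether their learner solves only "smoothly learnable" problems. Under a natural definition, the answer is yes for families closed under taking empirical distributions, and no in general.

## 1 Introduction

This paper identifies the problems that the canonical learner of Buescher and Kumar [1] solves and finds the number of samples that its generality costs.

We begin with the framework of [1] and [2]. Labeled points $s_i=(x_i,y_i)\in X\times Y$ are drawn independently from an unknown member $P$ of a family $\mathcal P$. We write $\vec s(m)$ for a sample of $m$ points. A class $\mathcal H$ of hypotheses $h:X\to Z$ and a loss $L:Z\times Y\to\mathbb R$ are given. Put
$$\mathrm{err}(P,h)=E_PL(h(x),y),\qquad \mathrm{opt}(P)=\inf_{h\in\mathcal H}\mathrm{err}(P,h),\qquad \mathrm{ex}(P,h)=\mathrm{err}(P,h)-\mathrm{opt}(P).$$
A function is *$\epsilon$-good* for $P$ if its excess error $\mathrm{ex}(P,h)$ is at most $\epsilon$, and *$\epsilon$-bad* otherwise. A procedure *learns* $(\mathcal P,\mathcal H)$ if, for each $\epsilon>0$, the probability of an $\epsilon$-bad output tends to zero uniformly over $\mathcal P$. Nonuniform learning means learning $(\{P\},\mathcal H)$ for each $P\in\mathcal P$, so it needs no separate treatment. The average loss of $h$ on $\vec s$ is $f_{\rm emp}[\vec s,h]$, and $g_{\rm emp}$ denotes minimization of this average up to a vanishing tolerance.

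The canonical learner $g_{\rm cl}$ replaces $\mathcal H$ by a finite cover built on part of the sample, and minimizes the empirical error over the cover on the other part. Both $g_{\rm cl}$ and $g_{\rm emp}$ involve arbitrary choices. Theorem 2.2 of [1] states that every choice of $g_{\rm cl}$ learns if every choice of $g_{\rm emp}$ does, provided that $L$ is bounded and Lipschitz and $Z$ is totally bounded. Theorems 4.1 and 4.2 of [1] give sufficient conditions for nested classes. That paper leaves open how to describe the problems that $g_{\rm cl}$ solves, and whether they are all smoothly learnable in some sense.

Our main theorem gives the description for bounded losses, with or without nesting. Call a hypothesis *safe* if all hypotheses that resemble it on the sample are good. Every choice of $g_{\rm cl}$ learns if and only if, for each accuracy, a safe hypothesis exists at some sample size with probability bounded away from zero. Consequently, $g_{\rm emp}$ in Theorem 2.2 of [1] may be replaced by any procedure that selects from $\mathcal H$ and tolerates arbitrary resolution of near-ties. That procedure may know $P$, and it may fail most of the time.

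We then make the comparison quantitative, for each distribution separately. A ranked version of $g_{\rm cl}$ matches any such procedure to within $\epsilon$. When predictions take $K$ values, it multiplies the sample size asymptotically by $\ln K/(2\epsilon^2)$, which is optimal for even $K$. Against empirical error minimization, its factor is arbitrarily close to one, apart from a requirement of order $1/\epsilon^2$ samples. The original $g_{\rm cl}$ can lose the full factor even against empirical error minimization. For 0/1-valued hypotheses we also compete with rules whose output lies outside $\mathcal H$, at a doubly exponential cost that cannot be avoided.

Last, we call a problem smoothly learnable if a safe hypothesis can be *found* with high probability. For families closed under taking empirical distributions, this is equivalent to the success of every choice of $g_{\rm cl}$. In general it is strictly stronger.

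Section 2 contains the characterization and a discussion of earlier work. Section 3 treats sample sizes, and Section 4 treats smooth learnability. Section 5 lists some remaining questions. The longer proofs are in the Appendix.

## 2 The Scope of the Canonical Learner

The following assumption is in force throughout. Any bounded loss can be rescaled to satisfy it.

**Assumption 2.1.** *The loss takes values in $[0,1]$.*

As is customary, the events and selections that we use are assumed to be measurable.

We allow $\mathcal H$ to be the union of classes $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$. Let $\iota(h)$ be the least $k$ with $h\in\mathcal H^k$, and fix $M\ge1$. The case without nesting is $\iota\equiv1$, and all of our examples and lower bounds are of this kind.

**Definition 2.1.** *A* probe *is a map $\phi$ from $\mathcal H\times(X\times Y)$ to a totally bounded pseudometric space $(\Phi,d)$.*

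The *prediction probe* $\phi(h,(x,y))=h(x)$ is the one used in [1]. It requires $Z$ to be totally bounded. The *loss probe* $\phi(h,(x,y))=L(h(x),y)$ is always available. Finite spaces carry the discrete metric. Fix a probe, and let
$$\Delta_{\vec s}(h,h')=\max_i d\big(\phi(h,s_i),\phi(h',s_i)\big).$$

**Definition 2.2.** *For $r\ge0$, the* empirical neighborhood *of $h_0\in\mathcal H$ is*
$$\mathcal N_r(\vec s,h_0)=\{h\in\mathcal H:\ \Delta_{\vec s}(h,h_0)\le r,\ \ \iota(h)\le M\iota(h_0)\}.$$
*We call $h_0$* $(r,\epsilon)$-safe *for $P$ on $\vec s$ if every member of this neighborhood is $\epsilon$-good for $P$. The $P^n$-probability that such an $h_0$ exists is denoted by $\sigma(P,n,r,\epsilon)$.*

A safe hypothesis stays safe when $r$ decreases or points are added to the sample.

**Procedure 2.1.** *The canonical learner $g_{\rm cl}$.*

*Choose positive $r_n\to0$, nonnegative $\epsilon_m\to0$, positive integers $H(n)$, and a split $n=n(m)<m$ such that $n(m)\to\infty$ and $\ln(2H(n))/(m-n)\to0$.*

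1. *Divide $\vec s(m)$ into its first $n$ points $\vec s\,'$ and the remainder $\vec s\,''$.*
2. *From $\vec s\,'$, choose a set of at most $H(n)$ hypotheses that meets $\mathcal N_{r_n}(\vec s\,',h)$ for every $h\in\mathcal H$.*
3. *Return a member of this cover that minimizes $f_{\rm emp}[\vec s\,'',\cdot]$ over the cover to within $\epsilon_m$.*

A *choice* of $g_{\rm cl}$ fixes the sequences, the covers and the minimizers. With the prediction probe, Procedures 2.1 and 4.1 of [1] are among these choices, since their covers are accurate to within a vanishing $\tau_n$ at every point of $\vec s\,'$.

**Theorem 2.1.** *Under Assumption 2.1, for any probe, any nesting and any $M\ge1$, the following are equivalent.*

*(a) Every choice of $g_{\rm cl}$ learns $(\mathcal P,\mathcal H)$.*

*(b) For each $\epsilon>0$ there are $n$ and $r>0$ with $\inf_{P\in\mathcal P}\sigma(P,n,r,\epsilon)>0$.*

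*(c) For all $\epsilon,\delta>0$ there are $n$ and $r>0$ with $\inf_{P\in\mathcal P}\sigma(P,n,r,\epsilon)\ge1-\delta$.*

*(d) For each $\epsilon>0$ there are $n$, $r>0$, $p>0$ and one randomized procedure that, under every $P\in\mathcal P$, returns an $(r,\epsilon)$-safe hypothesis from $n$ points with probability at least $p$.*

The proof is in the Appendix.

We pause to relate this to earlier work. Testing a data-dependent list on fresh points was analyzed by Devroye [3]. Using repetition and testing to raise a small success probability is the confidence-boosting method of Haussler, Kearns, Littlestone and Warmuth [4]. Our proof that (b) implies (a) combines that method with the argument of [1].

Lugosi and Nobel [5] developed empirical covers into a model selection method whose penalties depend on the size of the cover. Hopkins, Kane, Lovett and Mahajan [6] run a given noise-free learner on all labelings of $n$ points and test the results. For any family of input distributions, this gives a binary agnostic learner using $O((n+\ln(1/\delta))/\epsilon^2)$ labels. They relate learnability under such families to density estimation in [7]. Condition (b) concerns arbitrary joint distributions and does not require the whole class to be learnable without noise.

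In general, no single learner competes with all learners that are told the input distribution ([8], [9]), so the competitors must be restricted. Dughmi and Pour ([10], [11]) restrict them to guarantees certifiable from unlabeled data, and find an essentially quadratic cost in noise-free binary classification. Theorem 2.1 corresponds to a different restriction, which we now describe.

A *query procedure with tolerance $r$* receives $\vec s(n)$ and asks one or more queries. Each query is a nonempty set $A\subseteq\mathcal H$, and it may be answered by any member of $\bigcup_{h\in A}\mathcal N_r(\vec s,h)$. The procedure returns one of the answers. It may be randomized and adaptive, and it may know $P$. For example, $A$ can be the set of minimizers of a reweighted, relabeled or penalized empirical error.

**Lemma 2.1.** *The largest probability of an $\epsilon$-good output that a query procedure with $n$ points and tolerance $r$ can guarantee, however its queries are answered, is $\sigma(P,n,r,\epsilon)$.*

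*Proof.* If a safe $h_0$ exists, the query $\{h_0\}$ has only good answers. If none exists, every query has a bad answer. □

To recover the theorems of [1], define
$$\omega(r)=\sup\big\{|L(h(x),y)-L(h'(x),y)|:\ d(\phi(h,(x,y)),\phi(h',(x,y)))\le r\big\}.$$
Call the probe *faithful* if $\omega(r)\to0$ as $r\to0$. The loss probe is always faithful. The prediction probe is faithful when $L$ is Lipschitz in its first argument.

**Corollary 2.1.** *Let the probe be faithful and let $M=1$. Suppose that for each $\epsilon>0$ there are $n$, $\gamma>0$ and $p>0$ such that the following holds with probability at least $p$ under each $P\in\mathcal P$. For some nondecreasing $\mathrm{pen}:\mathbb N\to[0,\infty]$, which may depend on $P$ and the sample, the criterion*
$$f_{\rm emp}[\vec s(n),h]+\mathrm{pen}(\iota(h))$$
*has a finite infimum and all of its $\gamma$-approximate minimizers are $\epsilon$-good. Then every choice of $g_{\rm cl}$ learns $(\mathcal P,\mathcal H)$.*

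*Proof.* Take $r>0$ with $\omega(r)\le\gamma/2$, and let $h_0$ be a $\gamma/2$-approximate minimizer. Every member of $\mathcal N_r(\vec s,h_0)$ is a $\gamma$-approximate minimizer. Hence $h_0$ is safe, and (b) holds. □

Suppose that every choice of $g_{\rm emp}$ learns. Then the corollary applies with $\mathrm{pen}\equiv0$, $\gamma=1/n$ and $p=1/2$ for some $n$. Otherwise, for some $\epsilon$ and each $n$, there would be $P_n\in\mathcal P$ under which a bad $1/n$-approximate minimizer exists with probability above $1/2$. A choice of $g_{\rm emp}$ that selects it would not learn.

This gives Theorem 2.2 of [1]. With the loss probe, it gives the same conclusion with no Lipschitz condition and no condition on $Z$. The same reasoning, with a single $P$ and a penalty that jumps from $0$ to $\infty$, gives Theorem 4.2 of [1]. The corollary extends that theorem to general penalties and to data-dependent choices of $k$.

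Theorem 4.1 of [1] follows directly from (b). Its assumptions make $E_Pd(h,h^*)$ uniformly close to its empirical value on $\mathcal H^{\lfloor Mj\rfloor}$. By the Lipschitz condition, an $\epsilon/2$-good $h^*\in\mathcal H^j$ is then $(r,\epsilon)$-safe with high probability, for $n$ and $r$ depending only on $j$ and $\epsilon$.

The next example shows that $g_{\rm cl}$ can surpass $g_{\rm emp}$ even when all distributions are allowed.

**Example 2.1.** Let $X=\mathbb N$, $Z=[0,1]$ and $L(z,y)=z$. Let $\mathcal H$ consist of the indicators of finite sets and the constants $1/k$ for $k\ge2$. Then $\mathrm{opt}(P)=0$ for every $P$. If $r<1/(k(k+1))$, the constant $1/k$ is alone in its neighborhood, so it is $(r,1/k)$-safe on every sample. Thus every choice of $g_{\rm cl}$ learns.

On the other hand, let $x$ be uniform on $2m$ points. The indicator of the points missed by a sample of size $m$ has empirical error $0$ and true error at least $1/2$. □

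## 3 Sample Size Bounds

We now construct one learner that competes with every query procedure, without being told that procedure's sample size, tolerance or success probability.

### 3.1 Preliminaries

For each $q\in\mathbb N$, fix a partition of $\Phi$ into $K_q<\infty$ parts of diameter at most $1/q$. If $\Phi$ is finite, use singletons for every $q$.

Two hypotheses lie in the same *$q$-cell* of $\vec s(n)$ if their probe values lie in the same part at every sample point. There are at most $K_q^n$ nonempty cells. In each cell $C$, choose a *representative* $h_C$ with least $\iota$, by any rule that depends only on those $n$ points.

Set
$$\pi(j)=\frac1{2j(1+\ln j)^2},\qquad \Lambda(j)=\ln\frac1{\pi(j)}.$$
Comparison with an integral gives $\sum_{j\ge1}\pi(j)\le1$.

**Procedure 3.1.** *The ranked canonical learner $g_{\rm rcl}$.*

*The input is $\vec s(m)$, with $m\ge2$, and $\delta\in(0,1)$.*

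1. *A* level *is a triple $(n,b,q)$ of positive integers with $n<m$ and $bn\le m$. Its* block *is $s_{(b-1)n+1},\dots,s_{bn}$. Give it weight $\frac12\pi(n)\pi(b)\pi(q)$. For each $u\in\mathbb N$, add $\frac12\pi(u)$ to the weight of the level $(n_u,1,m)$, where $n_u=\lfloor um/(u+1)\rfloor$.*
2. *At each level, list the representatives of the $q$-cells of the block in order of increasing empirical error on the block. Give the $j$th candidate a weight $w$ equal to $\pi(j)$ times the weight of the level.*
3. *Let $U$ be a candidate's empirical error on the $m-n$ points outside its block, plus*
$$\sqrt{\frac{\ln(1/(w\delta))}{2(m-n)}}.$$
*Return a candidate with least $U$.*

The minimum exists because only finitely many weights exceed any positive number. Step 3 is complexity regularization in the manner of [12] and [5]. Step 2 makes hypotheses of low empirical error cheap, an idea related to the localized penalties of Lugosi and Wegkamp [13].

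### 3.2 The General Case

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $P$ and every choice of representatives.*

*(a) Suppose that $\sigma(P,n,r,\eta)\ge p>0$ and that the parts of the $q$th partition have diameter at most $r$. Let $B=\lceil\ln(1/\delta)/p\rceil$. If $m>n$ and $m\ge Bn$, then with probability at least $1-3\delta$,*
$$\mathrm{ex}(P,g_{\rm rcl})\le\eta+\frac{\sqrt{\Lambda(K_q^n)+\Lambda(n)+\Lambda(B)+\Lambda(q)+\ln(2/\delta)}+\sqrt{\ln(B/\delta)}}{\sqrt{2(m-n)}}.\tag{1}$$

*(b) For each $u\in\mathbb N$, with probability at least $1-2\delta$,*
$$\mathrm{ex}(P,g_{\rm rcl})\le\mathrm{ex}(P,\hat h_u)+\sqrt{\frac{2(u+1)(\Lambda(u)+\ln(4/\delta))}{m}},\tag{2}$$
*where $\hat h_u$ is an $\omega(1/m)$-approximate minimizer over $\mathcal H$ of the empirical error on the first $n_u$ points.*

The proof is in the Appendix. By (1), $g_{\rm rcl}$ with $\delta=1/m$ learns whenever the conditions of Theorem 2.1 hold.

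### 3.3 The Finite-Valued Case

Let $|Z|=K\ge2$ and use the prediction probe. We may then take $r=0$ and $q=1$ in (1). For fixed $\epsilon,\delta,p$, excess error $\eta+\epsilon$ is reached with
$$m=n\cdot\max\Big\{B,\ 1+\frac{\ln K}{2\epsilon^2}+o(1)\Big\}\qquad(n\to\infty).\tag{3}$$
The order $n/\epsilon^2$ is implicit in [1] and explicit in the setting of [6]. We show that the leading constant in (3) is also forced.

**Theorem 3.2.** *Fix an even $K$, $\epsilon\in(0,1/2)$ and $\theta\in(0,1)$. For each $n$ there is a problem with $|Z|=K$ and $\sigma(P,n,0,0)\ge1-1/n$ for all $P\in\mathcal P$, with the following property. If*
$$m\le(1-\theta)(1-4\epsilon^2)\frac{n\ln K}{2\epsilon^2},\tag{4}$$
*then every procedure using $m$ points has, for some $P\in\mathcal P$, probability $o(1)$ of an $\epsilon$-good output as $n\to\infty$. The procedure may be randomized, may know $\mathcal P$, and may return any function from $X$ to $Z$.*

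Thus, for even $K$, the optimal factor is asymptotic to $\ln K/(2\epsilon^2)$ as $n\to\infty$ and then $\epsilon\to0$.

Against empirical error minimization, $g_{\rm rcl}$ does much better. Here $\hat h_u$ in (2) is an exact minimizer. Suppose that, at each sample size of $n$ or more, all empirical minimizers are $\eta$-good with probability at least $1-\delta$. Then, for any $u$, $g_{\rm rcl}$ is $(\eta+\epsilon)$-good with probability at least $1-3\delta$ once
$$m\ge\max\Big\{\Big(1+\frac1u\Big)n,\ \frac{2(u+1)(\Lambda(u)+\ln(4/\delta))}{\epsilon^2}\Big\}.$$
The original learner has no such guarantee, however its split is tuned.

**Theorem 3.3.** *Fix $\epsilon\in(0,1/2)$ and $\theta\in(0,1)$. For each $n$ there is a problem with one distribution, 0/1-valued hypotheses and zero-one loss, with the following properties.*

*(a) At each sample size of $n$ or more, all exact empirical minimizers are optimal with probability at least $1-1/n$.*

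*(b) There is a choice of covers, with one member per labeling, and of minimizers, for which $g_{\rm cl}$ has probability $o(1)$ of an $\epsilon$-good output as $n\to\infty$. This holds uniformly over all $m$ satisfying (4) with $K=2$ and all splits of the sample.*

Both proofs are in the Appendix. Theorem 3.3 is consistent with Section 3.2 of [1], where the benchmark is the number of samples needed to estimate all errors simultaneously.

### 3.4 Combinations of 0/1-Valued Hypotheses

Lemma 2.1 concerns procedures that return a single hypothesis. We can go further by combining several. Let $Z=\{0,1\}$, with the prediction probe and no nesting.

Given $\vec s(n)$, the *view* of a point $x$ is the list, over all cells $C$, of the pairs
$$\big(h_C(x),\ \{h(x):h\in C\}\big).$$
A *local predictor* is any function from $X$ to $\{0,1\}$ that depends on $x$ only through its view.

Suppose, for instance, that one well-ordering of $\mathcal H$ breaks all ties and selects the representatives. The empirical minimizers on any subsample or reweighting form a union of cells, so the first of them is a representative. Every vote among such minimizers is therefore local.

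Let $g_{\rm loc}$ be Procedure 3.1 with each list extended, after the representatives, by all other local predictors of the block. It still satisfies Theorem 3.1.

**Theorem 3.4.** *Let $Z=\{0,1\}$.*

*(a) Suppose that, with probability at least $p>0$, a sample of $n$ points from $P$ has an $\eta$-good local predictor. Then $g_{\rm loc}$ satisfies the conclusion of Theorem 3.1(a), under the same conditions on $m$, with $q=1$ and with $K_q^n$ replaced by $2^{4^{2^n}}$. For fixed $\epsilon,\delta,p$, it reaches excess error $\eta+\epsilon$ with $O(2^{2^{n+1}})$ points.*

*(b) For all large $n$ there is a problem with zero-one loss in which the hypothesis of (a) holds with $\eta=0$ and $p=3/4$, for every $P\in\mathcal P$ and every choice of representatives. Yet every procedure using at most $2^{2^{n-8}-2}$ points has, for some $P\in\mathcal P$, excess error at least $1/8$ with probability at least $1/2$.*

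The proof is in the Appendix.

With $\delta=1/m$, $g_{\rm loc}$ learns every 0/1-valued problem that satisfies Theorem 2.1, and some that do not. For example, let $x\in\{0,1\}^{\mathbb N}$ have independent fair coordinates, let $y=0$, and use zero-one loss. Let $\mathcal H$ consist of the coordinates and the zero function. Almost surely every cell contains a coordinate, so condition (b) of Theorem 2.1 fails. The zero function, however, is local.

## 4 Smooth Learnability

In [2], smoothness asks an estimator to treat hypotheses that nearly agree on the sample in nearly the same way. No definition of smooth learnability is fixed in [1]. We use the corresponding requirement that a learner's guarantee extend to the hypotheses that nearly agree with its output.

**Definition 4.1.** *$(\mathcal P,\mathcal H)$ is* smoothly learnable *if, for all $\epsilon,\delta>0$, there are $m$, $r>0$ and a randomized procedure that returns an $(r,\epsilon)$-safe hypothesis on $\vec s(m)$ with probability at least $1-\delta$ under every $P\in\mathcal P$.*

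The procedure may depend on $\mathcal P$. By Theorem 2.1(d), every choice of $g_{\rm cl}$ learns exactly when this can be done with some positive confidence. The question is whether the confidence can be raised. Testing a candidate does not settle it, because the test says nothing about the candidate's neighbors.

### 4.1 Families Closed Under Empirical Distributions

Call $\mathcal P$ *empirically closed* if the empirical distribution of a finite sample from any member of $\mathcal P$ almost surely belongs to $\mathcal P$. The family of all distributions is an example.

**Theorem 4.1.** *Under Assumption 2.1, if $\mathcal P$ is empirically closed, then every choice of $g_{\rm cl}$ learns $(\mathcal P,\mathcal H)$ if and only if $(\mathcal P,\mathcal H)$ is smoothly learnable.*

The proof, given in the Appendix, scores each neighborhood by the test error of its *worst* member. It passes from $P$ to an empirical distribution by a birthday argument of the kind used in [10].

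### 4.2 General Families

**Theorem 4.2.** *For each $k\ge2$ there are a countable class $\mathcal H$ of 0/1-valued hypotheses and a family $\mathcal P=\mathcal P_1\cup\dots\cup\mathcal P_k$ such that, with zero-one loss and the prediction probe:*

*(a) each $(\mathcal P_a,\mathcal H)$ is smoothly learnable;*

*(b) every choice of $g_{\rm cl}$ learns $(\mathcal P,\mathcal H)$;*

*(c) for every $m$ and every randomized procedure $g$ with values in $\mathcal H$,*
$$\inf_{P\in\mathcal P}\Pr\big[g[\vec s(m)]\text{ is }(0,1/8)\text{-safe for }P\big]\le 1/k.$$

The proof is in the Appendix. It hides bad coordinates among good ones, in the spirit of [8], using the square-summability behind Kakutani's theorem [14].

Smooth learnability is therefore not closed under finite unions, and no one smooth learner solves all smoothly learnable problems for this $\mathcal H$. This contrasts with estimation, where the canonical estimator of [2] solves every smoothly solvable problem.

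## 5 Concluding Remarks

For bounded losses, every choice of the canonical learner succeeds exactly when safe hypotheses exist with probability bounded away from zero. The learner never has to recognize one, and Theorem 4.2 shows that recognizing one can be impossible.

Several questions remain. Our lower bounds are worst cases over hypothesis classes, and the exact constant is proved only for an even number of prediction values. We have not optimized the sample size of the smooth learner in Theorem 4.1. All of our procedures enumerate cells, so the question of efficient implementation raised in [1] is not addressed here.

## Appendix

We use Hoeffding's inequality [15] in the following form. The mean of $t$ independent $[0,1]$-valued variables exceeds its expectation by more than $a$ with probability at most $e^{-2ta^2}$. The same bound holds for falling short by more than $a$.

We also use a simple inclusion. If $q\ge2/r$ and $h_0$ lies in the $q$-cell $C$ of $\vec s$, then
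$$\mathcal N_{r/2}(\vec s,h_C)\subseteq\mathcal N_r(\vec s,h_0).\tag{5}$$
Indeed, $\Delta_{\vec s}(h_C,h_0)\le r/2$ and $\iota(h_C)\le\iota(h_0)$.

### Proof of Theorem 2.1

*(b) ⇒ (c).* Suppose that $\sigma(P,n_0,r,\epsilon)\ge p>0$ for all $P\in\mathcal P$. A sample of size $n$ contains $\lfloor n/n_0\rfloor$ independent blocks of size $n_0$. A hypothesis that is safe on one block is safe on the whole sample. Hence
$$\sigma(P,n,r,\epsilon)\ge1-(1-p)^{\lfloor n/n_0\rfloor}.\tag{6}$$

*(b) ⇒ (a).* Fix a choice of $g_{\rm cl}$ and $\epsilon>0$, and take $n_0,r,p$ as above. For large $m$ we have $r_n\le r$. The cover meets every neighborhood of radius $r_n$, so it contains an $\epsilon$-good hypothesis whenever an $(r,\epsilon)$-safe one exists on $\vec s\,'$. By (6), this has probability tending to one uniformly in $P$.

Given $\vec s\,'$, the empirical errors on $\vec s\,''$ of all cover elements are within $\epsilon$ of their true errors, except with probability at most $2H(n)e^{-2(m-n)\epsilon^2}$. This bound tends to zero by the condition on the split. On both events, the output has excess error at most $3\epsilon+\epsilon_m$. Since $\epsilon$ is arbitrary, (a) follows.

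*(a) ⇒ (b).* Suppose that (b) fails for $\epsilon$. For each $n$, choose $P_n\in\mathcal P$ with $\sigma(P_n,n,1/n,\epsilon)\le1/2$. Set $r_n=2/n$ and $H(n)=K_n^n$.

Build the cover from the $n$-cells of $\vec s\,'(n)$. For each cell $C$, include a member of $\mathcal N_{1/n}(\vec s\,',h_C)$ that is $\epsilon$-bad for $P_n$ if there is one, and include $h_C$ otherwise. For every $h\in C$, the included hypothesis is within $2/n$ of $h$ and has index at most $M\iota(h_C)\le M\iota(h)$. The cover is therefore admissible. With the prediction probe, it uses no labels.

Take any admissible split, such as the largest $n$ with $n+n\ln(2H(n))\le m$. This defines one choice of $g_{\rm cl}$. Under $P_{n(m)}$, with probability at least $1/2$ no hypothesis is $(1/n,\epsilon)$-safe on $\vec s\,'$, and then the whole cover is bad. So this choice does not learn.

(For finite $Z$, the prediction probe and $n\ge2$, this cover has one member per realized labeling. In that case the converse also holds for the narrower constructions of [1].)

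*(b) ⇒ (d).* Take $q\ge2/r$, pick a nonempty $q$-cell of $\vec s(n_0)$ uniformly at random, and return its representative. By (5), the output is $(r/2,\epsilon)$-safe with probability at least $pK_q^{-n_0}$.

Each of (c) and (d) immediately implies (b). □

### Proof of Theorem 3.1

Each candidate is determined by its block, and the points outside the block are independent of it. By Hoeffding's inequality, a candidate of weight $w$ has true error above its $U$ with probability at most $w\delta$. The weights sum to at most one. Hence, with probability at least $1-\delta$,
$$\mathrm{err}(P,g_{\rm rcl})\le\min U.\tag{7}$$

(a) Except with probability $(1-p)^B\le\delta$, one of the first $B$ blocks of length $n$ has an $(r,\eta)$-safe hypothesis. The representative of its $q$-cell lies in its neighborhood and is thus $\eta$-good.

For each $b\le B$, consider the first $\eta$-good candidate at level $(n,b,q)$, if there is one. It is a function of block $b$ alone. Except with probability $\delta/B$, its empirical error outside the block is at most
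$$\mathrm{opt}(P)+\eta+\sqrt{\frac{\ln(B/\delta)}{2(m-n)}}.$$
Since $\pi$ is decreasing, its weight is at least $\frac12\pi(n)\pi(B)\pi(q)\pi(K_q^n)$. Substituting in (7) and adding the failure probabilities gives (1).

(b) Let $\hat h_u$ be the first candidate at level $(n_u,1,m)$. On the block, each hypothesis has empirical error within $\omega(1/m)$ of that of its representative. Thus $\hat h_u$ is an $\omega(1/m)$-approximate minimizer over $\mathcal H$.

Its weight is at least $\frac12\pi(u)\pi(1)=\pi(u)/4$. Except with probability $\delta$, its empirical error outside the block exceeds its true error by at most $\sqrt{\ln(1/\delta)/(2(m-n_u))}$. On that event,
$$U(\hat h_u)\le\mathrm{err}(P,\hat h_u)+2\sqrt{\frac{\Lambda(u)+\ln(4/\delta)}{2(m-n_u)}}.$$
Now (2) follows from (7) and $m-n_u\ge m/(u+1)$. □

### Proof of Theorem 3.2

Let $Z=\{0,\dots,K-1\}$ with $K$ even, and fix $\alpha\in(0,1/2)$. For $j\le N$, define $P_j$ as follows. The input $x$ is uniform on $Z^N$. The label $y\in\{0,1\}$ equals $x_j\bmod2$, flipped independently with probability $1/2-\alpha$.

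The next lemma is the classical strong-converse argument of Wolfowitz [16], applied to lists.

**Lemma A.1.** *Fix $\alpha$, $\theta'\in(0,1)$ and $\ell<\infty$. Suppose that*
$$m\le(1-\theta')(1-4\alpha^2)\frac{\ln N}{2\alpha^2}.$$
*If a randomized procedure maps $m$ points to a list of at most $\ell$ indices, then*
$$\frac1N\sum_{j=1}^N\Pr_{P_j}[\,j\text{ is listed}\,]\le\ell N^{-\theta'/2}+O(1/\ln N).$$
*The implied constant depends only on $\alpha$ and $\theta'$.*

*Proof.* Under $P_0$, let $x$ be uniform and let $y$ be an independent fair bit. Under $P_j$, the log-likelihood ratio $T_j=\ln(dP_j^m/dP_0^m)$ is a sum of $m$ independent terms. Each equals $\ln(1\pm2\alpha)$ with probability $1/2\pm\alpha$, and has mean
$$\sum_{i\ge1}\frac{(2\alpha)^{2i}}{2i(2i-1)}\le\frac{2\alpha^2}{1-4\alpha^2}.$$
So $T_j$ has mean at most $(1-\theta')\ln N$ and variance $O(\ln N)$. By Chebyshev's inequality, it exceeds $(1-\theta'/2)\ln N$ with probability $O(1/\ln N)$. Changing measure on the complementary event gives
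$$\Pr_{P_j}[\,j\text{ is listed}\,]\le N^{1-\theta'/2}\Pr_{P_0}[\,j\text{ is listed}\,]+O(1/\ln N).$$
The probabilities under $P_0$ sum to at most $\ell$. Averaging over $j$ completes the proof. □

Choose $\alpha\in(\epsilon,1/2)$ so close to $\epsilon$ that (4) implies
$$m\le(1-\theta/2)(1-4\alpha^2)\frac{n\ln K}{2\alpha^2}.\tag{8}$$
Let $N=\lfloor K^n/n\rfloor$ and $\mathcal P=\{P_1,\dots,P_N\}$. Let $\mathcal H$ consist of the coordinates $h_j(x)=x_j$, and let $L(z,y)$ indicate that $z\not\equiv y\pmod2$.

Under $P_j$, the hypothesis $h_j$ is optimal, with error $1/2-\alpha$. Another coordinate agrees with it on $n$ points with probability at most $NK^{-n}\le1/n$. Hence $\sigma(P_j,n,0,0)\ge1-1/n$.

For any $f:X\to Z$,
$$\mathrm{ex}(P_j,f)=\alpha\Big(1-E\big[(-1)^{f(x)}(-1)^{x_j}\big]\Big).$$
Because $K$ is even, the functions $(-1)^{x_j}$ are orthonormal. By Bessel's inequality, $f$ is $\epsilon$-good for at most $\ell=(1-\epsilon/\alpha)^{-2}$ of the $P_j$.

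Given a procedure, list the indices $j$ for which its output is $\epsilon$-good. Since $\ln N\sim n\ln K$, (8) shows that Lemma A.1 applies with $\theta'=\theta/3$ for large $n$. The average success probability, and hence the smallest, is $o(1)$. □

### Proof of Theorem 3.3

We modify hypotheses on null sets, a device that appears in an example of Benedek and Itai [17].

Choose $\alpha$ as for (8), with $K=2$, and let $N=\lfloor2^n/n\rfloor$. The input is uniform on $[0,1]\times\{0,1\}^{N+1}$, with bits $x_0,\dots,x_N$. The label is $x_0$, flipped independently with probability $1/2-\alpha$.

Let $\mathcal G$ be the set of 0/1-valued functions that equal $x_0$ outside a finite set, and let $\mathcal H=\mathcal G\cup\{x_1,\dots,x_N\}$. Members of $\mathcal G$ are optimal. Each $x_j$ with $j\ge1$ has excess error $\alpha>\epsilon$.

(a) The sample inputs are almost surely distinct, so some member of $\mathcal G$ has empirical error zero. On $n$ or more points, one of $x_1,\dots,x_N$ has empirical error zero with probability at most $N2^{-n}\le1/n$.

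(b) Let $\vec s\,'$ have $t$ points. Represent each labeling of these points by the first of $x_1,\dots,x_N$ that realizes it. If there is none, use the member of $\mathcal G$ that realizes it and equals $x_0$ elsewhere. Minimize exactly on $\vec s\,''$, breaking ties against $\mathcal G$. Put $\beta=\theta/8$.

If $2^t\le N^{1-\beta}$, some labeling is missed by $x_1,\dots,x_N$ with probability at most
$$2^te^{-N2^{-t}}\le Ne^{-N^\beta}.$$
Outside this event, the whole cover is bad.

If $2^t>N^{1-\beta}$, let $R=\lfloor N^{1-2\beta}\rfloor$. Among $x_1,\dots,x_{2R}$, the expected number that repeat an earlier labeling is at most $4R^22^{-t}\le4RN^{-\beta}$. By Markov's inequality, the cover contains at least $R$ bad coordinates with probability at least $1-4N^{-\beta}$.

Condition on such an $\vec s\,'$ and fix $R$ of these coordinates. Almost surely, every cover element from $\mathcal G$ agrees with $x_0$ on $\vec s\,''$. A good output therefore requires $x_0$ to be the unique empirical minimizer among $x_0$ and the $R$ fixed coordinates.

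By symmetry, the probability of this is the average in Lemma A.1, with $R+1$ coordinates, for the procedure that lists the unique minimizer when there is one. We have $\ln(R+1)\ge(1-\theta/4)\ln N$. By (8), the lemma applies with $\theta'=\theta/5$ for large $n$. All of these bounds are $o(1)$, uniformly in $t$ and $m$. □

### Proof of Theorem 3.4

(a) There are at most $2^n$ cells, and each contributes one of four pairs to a view. So there are at most $4^{2^n}$ views and at most $2^{4^{2^n}}$ local predictors. The list is a function of the block. The proof of Theorem 3.1(a) now applies, with this bound on the position of the first $\eta$-good candidate. Finally, $\Lambda(2^{4^{2^n}})=O(2^{2^{n+1}})$.

(b) Let $k=2^{n-8}$ and $T=8k$, and let $x$ be uniform on $X=\mathbb F_2^k$. For large $n$ there are distinct vectors $a_1,\dots,a_T\notin\{0,e_1\}$ such that every nonzero $x$ has $\langle a_j,x\rangle=1$ for more than $T/4$ indices $j$. Indeed, independent uniform vectors fail these requirements with probability at most
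$$(T+2)^22^{-k}+2^ke^{-T/8}=o(1).$$

Let $c_j(x)=\langle a_j,x\rangle$. Let $\mathcal F$ be the set of all 0/1-valued functions that vanish wherever the first coordinate of $x$ is $0$. Take $\mathcal H=\mathcal F\cup\{c_1,\dots,c_T\}$, and let $\mathcal P$ consist of the distributions with $y=f(x)$ for some $f\in\mathcal F$.

On $n$ points, $c_j$ agrees with a given other $c_i$ with probability $2^{-n}$. It can agree with a member of $\mathcal F$ only if no sample point has both first coordinate $0$ and $c_j(x)=1$. Since $a_j\notin\{0,e_1\}$, this has probability $(3/4)^n$. Thus, for large $n$, $c_j$ shares its cell with probability at most
$$T2^{-n}+(3/4)^n\le1/16.$$

By Markov's inequality, with probability at least $3/4$, all but at most $T/4$ of the $c_j$ are alone in their cells. These must be representatives. Any two points of $X$ are separated by more than $T/4$ of the $c_j$, and so have different views. On this event every 0/1-valued function on $X$ is local, including the target.

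Now draw $f$ uniformly from $\mathcal F$, and suppose that $m\le2^{k-2}$. At least $2^{k-2}$ points with first coordinate $1$ are unseen. Given the sample and the procedure's randomness, their labels are independent fair bits. With probability at least $1/2$, the output errs on at least half of them, and its error is then at least $1/8$. Averaging gives a fixed $f$ with the same property. □

### Proof of Theorem 4.1

Smooth learnability implies Theorem 2.1(d), which proves one direction.

For the other, fix $\epsilon,\delta>0$. By Theorem 2.1(c), there are $n$ and $r>0$ with $\sigma(Q,n,r,\epsilon)\ge1-\delta$ for every $Q\in\mathcal P$. Take $q\ge2/r$, and choose $m$ so large that
$$m\ge2n^2,\qquad n/m\le\epsilon,\qquad K_q^ne^{-2(m-n)\epsilon^2}\le\delta.$$
Split the sample into $\vec s\,'(n)$ and $\vec s\,''$. For each $q$-cell $C$ of $\vec s\,'$, put
$$\mathcal N_C=\mathcal N_{r/2}(\vec s\,',h_C),\qquad V(C)=\sup_{h\in\mathcal N_C}f_{\rm emp}[\vec s\,'',h].$$
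The procedure returns $h_C$ for a cell with least $V(C)$.

Fix $P\in\mathcal P$. We first show that some cell has small $V$. Let $\hat P\in\mathcal P$ be the empirical distribution of all $m$ points, and draw indices $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,m\}$. Given the sample, $\vec s_I=(s_{I_1},\dots,s_{I_n})$ has law $\hat P^n$. It therefore lacks a hypothesis that is $(r,\epsilon)$-safe for $\hat P$ with probability at most $\delta$.

The indices are distinct with probability at least $1-n^2/m\ge1/2$. Conditionally on this, exchangeability shows that $(\vec s_I,\hat P)$ has the same law as $(\vec s\,',\hat P)$. Hence, except with probability $2\delta$, some hypothesis is $(r,\epsilon)$-safe for $\hat P$ on $\vec s\,'$.

Let $C_0$ be its cell. By (5), all members of $\mathcal N_{C_0}$ are $\epsilon$-good for $\hat P$. Empirical errors on $\vec s\,''$ and on the whole sample differ by at most $n/m$, so
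$$V(C_0)\le\mathrm{opt}(\hat P)+2\epsilon.$$
Hoeffding's inequality, applied to one fixed hypothesis that is $\epsilon$-good for $P$, gives $\mathrm{opt}(\hat P)\le\mathrm{opt}(P)+2\epsilon$ except with probability $\delta$. Thus, with probability at least $1-3\delta$,
$$\min_CV(C)\le\mathrm{opt}(P)+4\epsilon.\tag{9}$$

Next we show that $V$ bounds the worst true error in each neighborhood. Given $\vec s\,'$, choose $h'_C\in\mathcal N_C$ whose true error is within $\epsilon$ of the supremum over $\mathcal N_C$. These are at most $K_q^n$ hypotheses, chosen independently of $\vec s\,''$. Except with probability $\delta$, each has empirical error on $\vec s\,''$ at least $\mathrm{err}(P,h'_C)-\epsilon$. Then
$$\sup_{h\in\mathcal N_C}\mathrm{err}(P,h)\le V(C)+2\epsilon\quad\text{for every }C.\tag{10}$$

By (9) and (10), with probability at least $1-4\delta$ the output is $(r/2,6\epsilon)$-safe on $\vec s\,'$, and hence on $\vec s(m)$. Since $\epsilon$ and $\delta$ are arbitrary, the problem is smoothly learnable. □

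### Proof of Theorem 4.2

Write $[k]=\{1,\dots,k\}$, and let $X$ be the disjoint union of $[k]$ and the set of arrays $\{0,1\}^{[k]\times\mathbb N}$. For $(a,i)\in[k]\times\mathbb N$, define
$$h_{a,i}(b)=\mathbf 1\{a=b\}\ \text{ for }b\in[k],\qquad h_{a,i}(u)=u_{a,i}\ \text{ for an array }u.$$
These functions form $\mathcal H$. We call $a$ the *row* of $h_{a,i}$.

For $J\subseteq[k]\times\mathbb N$, define $P_J$ as follows. The label is always $0$. With probability $1/2$, the input is uniform on $[k]$. Otherwise it is an array of independent bits, with mean $3/4$ on $J$ and mean $1/4$ off $J$.

Let $\mathcal P_a$ consist of those $P_J$ for which $J$ misses row $a$. Under any $P_J\in\mathcal P$, the excess error of $h_{a,i}$ is $1/4$ if $(a,i)\in J$, and $0$ otherwise.

*(a) and (b).* Let $P\in\mathcal P_a$. Once the point $a$ appears in the sample, the neighborhood of $h_{a,1}$ with radius $1/2$ lies in row $a$. So $h_{a,1}$ is then $(1/2,0)$-safe. The constant procedure $h_{a,1}$ proves (a). Also, $\sigma(P,1,1/2,0)\ge1/(2k)$ throughout $\mathcal P$, and Theorem 2.1 gives (b).

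*(c).* Fix $m$, $g$ and an integer $t\ge1$. Draw $A$ uniformly from $[k]$. Put each $(a,i)$ with $a\ne A$ into $J$ independently with probability $1/(t+i)$, and draw the sample from $P_J$.

Condition on $A$, on which inputs are arrays, and on the values of the other inputs. Suppose that $m'\le m$ inputs are arrays. Let $v_{a,i}\in\{0,1\}^{m'}$ record their $(a,i)$ entries. The pairs $(\mathbf 1\{(a,i)\in J\},v_{a,i})$ are independent.

For $a\ne A$ and any $v\in\{0,1\}^{m'}$, the event that $(a,i)\in J$ and $v_{a,i}=v$ has probability at least $4^{-m}/(t+i)$. These probabilities have infinite sum over $i$. By the second Borel–Cantelli lemma, almost surely every hypothesis outside row $A$ agrees on the whole sample with a hypothesis of excess error $1/4$ in its own row. A $(0,1/8)$-safe output must therefore lie in row $A$.

It remains to show that the sample nearly hides $A$. Let $\mu$ and $\nu$ be the laws of $m'$ independent bits with means $1/4$ and $3/4$, respectively. Then
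$$\chi^2(\nu\|\mu)=(7/3)^{m'}-1\le3^m.$$
The law of $v_{a,i}$ is $\mu$ if $a=A$, and $\mu+(\nu-\mu)/(t+i)$ otherwise. Its relative entropy with respect to $\mu$ is at most its $\chi^2$-divergence, which is at most $3^m/(t+i)^2$.

Relative entropy adds over independent coordinates, and the remaining features of the sample have a law that does not depend on $A$ or $J$. Given $A$, the law of the sample therefore has relative entropy at most $k3^m/t$ with respect to $P_\emptyset^m$. By Pinsker's inequality, the two laws are within $\sqrt{k3^m/(2t)}$ in total variation.

Under $P_\emptyset^m$, the probabilities that $g$ selects the various rows sum to one. Hence $g$ selects row $A$ with probability at most
$$\frac1k+\sqrt{\frac{k3^m}{2t}}.$$
This bounds the probability of a safe output on average over $J$, and so bounds its infimum over $\mathcal P$. Letting $t\to\infty$ proves (c). □
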